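# Triple Difference Designs with Selection on Unobserved Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A triple difference can be nonzero because subgroup status changes the effect of a policy, or because more sensitive units sort into one subgroup. Existing results separate the two by assuming that observed covariates explain the sorting. I allow selection on unobserved treatment effects in a nonparametric additive random utility model. No subgroup is assumed to be unaffected. The covariates that move subgroup choice may shift trends and treatment effects by any amount common to the subgroups, so they need not be valid instruments. I give a necessary and sufficient condition, checkable from subgroup shares, for identification of the causal effect of subgroup status. With two classes of equally exposed subgroups, identification holds exactly when a compensated form of independence of irrelevant alternatives fails. It never holds with two subgroups or under logit choice, and it holds under every probit model with at least two subgroups per class. Three subgroups can suffice when units do not select on the causal effect itself. With five or more, identification generically survives even if nothing is known about how the covariates enter utility. Smooth averages of the identified effects can be estimated at the parametric rate.

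## 1 Introduction

Triple difference designs compare the response to a policy across subgroups. The comparison is often read causally: one subgroup responded more *because* it was covered, eligible or married. Caron (2025) shows that the usual parallel gaps assumption does not support this reading, since the members of that subgroup might have responded more in any subgroup. She defines the causal parameter, the controlled difference in average treatment effects on the treated (CDATT). She identifies it by assuming that observed covariates account for differences in sensitivity.

Caron also singles out a case in which that assumption is doubtful. Units may choose their subgroup in light of what the policy will do to them. When selection on observables fails, she suggests bounds. This paper asks whether the design can instead point identify the causal effect.

The natural remedy is an instrument for subgroup status, but the design works against it. Instrumental variable methods use the change in the *level* of the average effect as the instrument moves. Parallel gaps leaves that level contaminated by an unknown function of the covariates, including the instrument. With two subgroups, I show that this obstacle is fatal. It remains so when the instrument has full support and is excluded from treatment effects.

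With more subgroups the obstacle can be overcome. I group subgroups into *exposure classes*, within which the policy would affect a given unit equally. For example, a benefit mandate may bind in two kinds of jobs and exempt two others. Workers may sort on their sensitivity both within and between classes, and all four kinds of jobs may be affected.

First, I characterize exactly which causal comparisons are identified (Propositions 2 and 3). Utility maximization makes the cross-derivatives of selection bias symmetric within a class. Any observed asymmetry therefore measures the unknown trend bias along a within-class direction. Moves along two such directions generally fail to commute, and the discrepancy points across classes. This yields a closed-form expression for the causal effect among marginal units. Whenever repeated use of this argument fails to deliver a comparison, the data are compatible with every real value of it.

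Next, I give two further results. If units select on sensitivity but not on the causal effect of subgroup status, exposure classes are unnecessary and three subgroups can suffice (Proposition 4). With at least five subgroups, the researcher generically needs no subgroup-specific shifters, because the pattern of selection bias reveals the utility indices (Proposition 5).

Finally, I construct a root-$n$ estimator (Proposition 6) and apply the criteria to standard choice models (Proposition 7). The logit always fails them. Every probit with enough subgroups satisfies them, and the researcher does not need to know that tastes are Gaussian.

**Contributions.** Olden and Møen (2022) and Ortiz-Villavicencio and Sant'Anna (2025) study triple differences with an unaffected subgroup. Leventer (2025) shows that conditional parallel gaps identifies a covariate-aligned contrast when both subgroups are affected. Caron (2025), Xu, Zhao and Ding (2026) and Zhang, Qin and Xu (2026) obtain causal comparisons by making subgroup status conditionally unrelated to potential responses, as Bansak (2021) does in experiments. Bearth, van 't Hoff and Johansen (2026) doubt such conditions and favor a descriptive reading. Blackwell (2017) identifies causal interactions with valid instruments. To my knowledge, this paper gives the first necessary and sufficient condition for identifying the causal comparison under parallel gaps and random utility selection on unobservables.

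The paper also relates to marginal treatment effects with unordered choice (Heckman, Urzua and Vytlacil 2008; Lee and Salanié 2018; Mountjoy 2022). From that work I take the fact that shifters of two alternatives move the same marginal units. Those papers require excluded instruments. Existing ways to relax exclusion use linear outcome equations (Pan et al. 2024), local irrelevance (D'Haultfœuille, Hoderlein and Sasaki 2024) or tail behavior (D'Haultfœuille and Maurel 2013). I use none of these.

Several tools are borrowed. Symmetry of choice probabilities is classical (McFadden 1981), and Allen and Rehbeck (2019) use it to identify utility indices. Generating new directions by commutators goes back to Chow (1939), and Chiappori and Ekeland (2009) use related differential methods for identification.

## 2 Notation and framework

I follow the notation of Caron (2025). Units are sampled independently from a panel. A unit is first treated in period $G$ and belongs to a time-invariant subgroup $S\in\mathcal S=\{1,\dots,K\}$. Its potential outcomes are $Y_t(g,s)$, where $g=\infty$ means never treated.

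Fix $t\ge g$. Let $C=1$ indicate the comparison group, either the never treated or those not yet treated at $t$. Write
$$\Delta Y=Y_t-Y_{g-1},\qquad \tau(s)=Y_t(g,s)-Y_t(\infty,s).$$
Caron's parameter is
$$CDATT_{s-r}=\mathbb E[\tau(s)-\tau(r)\mid G=g,S=s].$$

Let $Z$ be continuous covariates that move subgroup choice. All other covariates are held fixed and suppressed, and every function below may depend on them freely. "Smooth" means infinitely differentiable.

**Assumption 1 (No anticipation and overlap).** Potential outcomes are integrable. The outcome observed in period $t'$ is $Y_{t'}(G,S)$ if $t'\ge G$ and $Y_{t'}(\infty,S)$ otherwise. The vector $Z$ takes values in an open set $\mathcal Z$, on which it has a positive density. Each event $\{G=g,S=s\}$ and $\{C=1,S=s\}$ has positive probability given $Z=z$.

**Assumption 2 (Parallel gaps).** There is an unknown smooth function $a$ such that, for every $s$,
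$$\mathbb E[Y_t(\infty,s)-Y_{g-1}(\infty,s)\mid G=g,S=s,Z=z]-\mathbb E[\Delta Y\mid C=1,S=s,Z=z]=a(z).$$

These are the standard conditions of the design. The function $a$ is the violation of parallel trends.

The next two assumptions replace selection on observables. Only utility differences matter, so tastes take values in $\mathcal U=\mathbb R^K/\mathbb R\mathbf 1\cong\mathbb R^{K-1}$. A *Schwartz* function on $\mathcal U$ is smooth and, with all its derivatives, decays faster than every power.

**Assumption 3 (Subgroup choice).** In cohort $g$,
$$S=\arg\max_s\{u_s(Z)+\varepsilon_s\},$$
where $\varepsilon$ is independent of $Z$ given $G=g$ and has an unknown positive Schwartz density $f$ on $\mathcal U$. The implied choice probabilities $p_s(u)$ are real analytic in $u\in\mathbb R^K$.

**Assumption 4 (Unobserved subgroup selection).** For an unknown smooth $h$ and unknown $m_s$ with $m_sf$ Schwartz,
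$$\mathbb E[\tau(s)\mid G=g,Z=z,\varepsilon=e]=h(z)+m_s(e).$$
There is a known partition $\mathcal P$ of $\mathcal S$ into exposure classes, and $m_s=m_r$ whenever $s$ and $r$ share a class.

Apart from regularity, the dependence between treatment effects and tastes is unrestricted. For example, let $\tau(s)=h(Z)+R_s$, with $R_s$ constant over each class. Let units maximize $Z_s+\tau(s)+\eta_s$, where $(R,\eta)$ is independent of $Z$. The policy then causes sorting on its own effects, and $\varepsilon=R+\eta$.

The substantive restriction on $Z$ is that, given tastes, it shifts treatment effects equally across subgroups. This restriction cannot simply be dropped (see the remark after Proof A.2). Analyticity concerns only choice probabilities, so it permits no extrapolation of outcomes.

**Assumption 5 (Subgroup-specific shifters).** $\mathcal Z\subset\mathbb R^K$ and $u(z)=z$.

For instance, $Z_s$ may measure proximity to jobs of kind $s$. Section 4.4 removes this assumption.

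A *structure* is a joint distribution of all these variables that satisfies the stated assumptions. The identified set of a parameter collects its values over the structures that generate the observed distribution.

## 3 The marginal CDATT

Define the subgroup-specific difference-in-differences and its share-weighted version:
$$D_s(z)=\mathbb E[\Delta Y\mid G=g,S=s,Z=z]-\mathbb E[\Delta Y\mid C=1,S=s,Z=z],\qquad T_s=p_sD_s.$$
The conditional triple difference is $D_s-D_r$.

For a Schwartz function $\nu$, let $I_s[\nu](u)$ be its integral over the tastes that choose $s$ at $u$. Let $I_{sr}[\nu](u)$ be its integral over the boundary on which $s$ and $r$ tie for first place. Appendix A.1 gives coordinates. Write $\partial_s=\partial/\partial u_s$. The density of units on that boundary is $f_{sr}=I_{sr}[f]=-\partial_rp_s>0$.

The *marginal CDATT* is
$$\theta_{sr}=\frac{I_{sr}[(m_s-m_r)f]}{f_{sr}}.$$
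It is the mean of $\tau(s)-\tau(r)$ among treated units indifferent between $s$ and $r$. It compares the same units under two subgroup statuses.

For $s\ne r$, define
$$\sigma_{sr}=\frac{f_{sr}}{p_sp_r},\qquad \Gamma_{sr}=\frac{\partial_sT_r-\partial_rT_s}{p_sp_r},\qquad L_{sr}=\frac{\partial_s}{p_s}-\frac{\partial_r}{p_r}.$$
All three are determined by the data. The symmetric quantity $\sigma_{sr}$ measures substitution between $s$ and $r$. The operator $L_{sr}$ differentiates along a *compensated* change, which raises $u_s$ and lowers $u_r$ while holding expected maximum utility fixed.

**Proposition 1 (Decomposition).** *Under Assumptions 1–5, with $b=a+h$,*
$$T_s=I_s[m_sf]+p_sb,\tag{1}$$
$$\Gamma_{sr}=\sigma_{sr}\theta_{sr}+L_{sr}b.\tag{2}$$

The proof appears in Appendix A (Proof A.1). Selection bias has disappeared from (2). The only remaining obstacle is the slope of $b$ along a compensated change.

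## 4 Identification

### 4.1 Identification of the marginal CDATT

Within an exposure class, $\theta_{sr}=0$, so (2) reveals $L_{sr}b$. Whether this knowledge carries across classes depends on a difference-in-differences of substitution terms:
$$\kappa_{ss',rr'}=\sigma_{sr}-\sigma_{sr'}-\sigma_{s'r}+\sigma_{s'r'}=-L_{ss'}\log\frac{p_r}{p_{r'}}.$$

Call disjoint sets $A,B\subset\mathcal S$ *linked* if $\kappa_{ss',rr'}$ is nonzero somewhere on $\mathcal Z$ for some $s,s'\in A$ and $r,r'\in B$. Thus $A$ and $B$ are unlinked when compensated changes within $A$ leave the odds within $B$ unchanged. This is a compensated form of independence of irrelevant alternatives, analogous to implicit separability in demand theory (Blackorby, Primont and Russell 1978). A singleton is never linked to anything.

Start from $\mathcal P$ and merge linked blocks until no two blocks are linked. Call the result $\overline{\mathcal P}$. The order of merging is irrelevant, because any coarsening of $\mathcal P$ without linked blocks must contain every merger made.

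**Proposition 2 (Identification of the marginal CDATT).** *Suppose Assumptions 1–5 hold, and let $s\ne r$.*

*(i) If $s$ and $r$ lie in the same block of $\overline{\mathcal P}$, then $\theta_{sr}(z)$ is identified at every $z\in\mathcal Z$. In particular, suppose subgroups $1,2$ share a class and subgroups $3,4$ share another. Wherever $\kappa=\kappa_{12,34}\neq0$,*
$$\theta_{13}=\frac{\Gamma_{13}}{\sigma_{13}}+\frac{L_{12}\Gamma_{34}-L_{34}\Gamma_{12}+(\sigma_{23}-\sigma_{24})\Gamma_{12}-(\sigma_{14}-\sigma_{24})\Gamma_{34}}{\kappa\,\sigma_{13}}.\tag{3}$$

*(ii) Otherwise, the identified set of $\theta_{sr}(z)$ is $\mathbb R$ at every $z\in\mathcal Z$. This remains true if $\mathcal Z=\mathbb R^K$ and $h$ is known to be zero.*

The proof appears in Appendix A (Proof A.2).

To see the idea, make a small compensated change within the first class and then one within the second. Then reverse the first change, and reverse the second. The change in $b$ is observed along each of the four legs. If $\kappa\ne0$, each change alters the compensation needed for the other, so the path does not close. Its endpoint favors one class relative to its starting point. The four observed changes add up to the change in $b$ across classes, which is what (2) requires.

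Formula (3) uses only a neighborhood of $z$. Its rank condition involves subgroup shares and no outcomes.

**Remark.** The positive results in this paper use the design only through equation (1). They therefore also apply to a single cross-section in which $\mathbb E[Y(s)\mid Z,\varepsilon]=b(Z)+m_s(\varepsilon)$. If treatment and control each have two equivalent versions and the two classes are linked, marginal treatment effects are identified although the instruments have an arbitrary direct effect $b$.

### 4.2 Identification of the CDATT

Suppose there are two classes, a class of interest $A$ and a comparison class $B$. The CDATT between them is
$$CDATT_{A-B}=\mathbb E[\tau(S)-\tau(r)\mid G=g,S\in A],$$
which is the same for all $r\in B$. Let $\mathbf 1_A$ be the indicator vector of $A$.

**Proposition 3 (Identification of the CDATT).** *Suppose Assumptions 1–5 hold with $\mathcal P=\{A,B\}$. Then*
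$$CDATT_{A-B}=\frac{\mathbb E\Big[\int_0^\infty\sum_{s\in A,\,r\in B}(f_{sr}\theta_{sr})(Z-v\mathbf 1_A)\,dv\ \Big|\ G=g\Big]}{\Pr(S\in A\mid G=g)}.\tag{4}$$
*If $A$ and $B$ are linked and $z-v\mathbf 1_A\in\mathcal Z$ for all $z\in\mathcal Z$ and $v\ge0$, this parameter is identified. If $A$ and $B$ are not linked, its identified set is $\mathbb R$ for every $\mathcal Z$.*

The proof appears in Appendix A (Proof A.3). The support condition is the familiar one for passing from marginal effects to an effect on the treated (Heckman and Vytlacil 2005). Without it, integration over a finite segment in $\mathcal Z$ identifies the average effect for the units that change class along that segment.

### 4.3 Identification without exposure classes

In some applications the concern is that units differ in sensitivity, while the effect of subgroup status is unrelated to their tastes.

**Assumption 6 (No selection on the effect of subgroup status).** $\mathcal P$ consists of singletons, and $m_s(e)=m(e)+\vartheta_s$ for an unknown function $m$ and unknown constants $\vartheta_s$.

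Then $CDATT_{s-r}=\vartheta_s-\vartheta_r$. Selection on sensitivity, through $m$, remains unrestricted.

**Proposition 4 (Sharp identified set).** *Under Assumptions 1–6, a vector $\vartheta$ is compatible with the data if and only if, for all distinct $s,r,q$ and at every point of $\mathcal Z$,*
$$\sigma_{sr}(\vartheta_s-\vartheta_r)+\sigma_{rq}(\vartheta_r-\vartheta_q)+\sigma_{qs}(\vartheta_q-\vartheta_s)=\Gamma_{sr}+\Gamma_{rq}+\Gamma_{qs}.\tag{5}$$

The proof appears in Appendix A (Proof A.4).

With two subgroups there are no equations, and the CDATT is unrestricted. With three, every CDATT is identified exactly when $\sigma_{12}-\sigma_{13}$ and $\sigma_{12}-\sigma_{23}$ are linearly independent functions. The set $\mathcal Z$ can be arbitrarily small. Pooling subgroups can thus destroy identification: a married/unmarried comparison is uninformative, while separating the never married from the previously married can identify the causal effect.

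### 4.4 Identification with unknown utility indices

I now let every covariate enter every utility in an unknown way. The observed shares $\pi(z)=p(u(z))$ then no longer determine $\sigma_{sr}$ or $L_{sr}$.

**Assumption 7 (Unknown indices).** $K\ge5$ and $\mathcal P=\{A,B\}$ with $|A|,|B|\ge2$. The set $\mathcal Z\subset\mathbb R^{K-1}$ is connected, $u:\mathcal Z\to\mathcal U$ is unknown and smooth, and the Jacobian of $\pi$ has rank $K-1$ everywhere.

Let $V(u)=\int\max_q(u_q+e_q)f(e)\,de$, with tastes normalized to sum to zero. Let $m_A$ be the common value of $m_s$ on $A$. For a fixed $r\in B$, put
$$H_A(u)=\int\Big\{\max_q(u_q+e_q)-u_r\Big\}m_A(e)f(e)\,de,$$
and define $H_B$ symmetrically. Then $\partial_sV=p_s$, and $\partial_sH_A=I_s[m_sf]$ for $s\in A$.

Under Assumption 7, $u$ is locally invertible, so $b$ is locally a function of $u$. Let $\omega_k(z)$ collect the $u$-derivatives at $u(z)$ of $V,H_A,H_B$ of orders $1$ to $k+1$, and those of $b$ of orders $0$ to $k$.

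**Proposition 5 (Generic identification without subgroup-specific shifters).** *There are an integer $k$ and a nonzero polynomial $\Pi$, depending only on $|A|$ and $|B|$, with the following properties under Assumptions 1–4 and 7.*

*(i) If $\Pi(\omega_k(z))\ne0$ on a dense subset of $\mathcal Z$, then $u$ is identified up to location and positive scale, and every $\theta_{sr}(u(z))$ is identified on $\mathcal Z$.*

*(ii) Every structure with real analytic $u,b,H_A,H_B$ is a limit of members of a finite-dimensional family in which Lebesgue almost every member satisfies the condition in (i).*

The proof appears in Appendix A (Proof A.5). Identification in (i) is against all structures that satisfy the assumptions, including those with nonanalytic indices or outcome functions. The underlying count is that the $K$ observed functions $T_s$ are generated by only four unknown functions, $V$, $H_A$, $H_B$ and $b$.

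## 5 Estimation and inference

Formula (3) contains second derivatives, but its smooth averages are regular parameters. In the setting of (3), let $w$ be a known smooth probability density with compact support in $\{z\in\mathcal Z:\kappa(z)\ne0\}$. The target is $\bar\theta=\int w\,\theta_{13}$.

Let $\mu=(\mu_l)$ list the shares $p_s$ and the regressions that enter the $D_s$. Each has the form $\mu_l(z)=\mathbb E[U_l\mid O_l=1,Z=z]$ for an observed variable $U_l$ and an observed indicator $O_l$. Let $q_l(z)$ be the density of $Z$ times $\Pr(O_l=1\mid Z=z)$.

The right side of (3) is a rational function $\Phi$ of the derivatives $\partial^\alpha\mu_l$ with $|\alpha|\le2$. Let $\Phi_{l\alpha}$ be its partial derivatives, and define
$$\Psi(\mu)=\int w\,\Phi,\qquad \rho_l[\mu]=\sum_{|\alpha|\le2}(-1)^{|\alpha|}\partial^\alpha(w\,\Phi_{l\alpha}).$$
Following Newey (1994) and Chernozhukov et al. (2018), estimate $\mu$ and $q$ on one half of the sample. On the other half, compute
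$$\Psi(\hat\mu)+\mathbb E_n\Big[\sum_l\frac{O_l\,\rho_l[\hat\mu](Z)}{\hat q_l(Z)}\{U_l-\hat\mu_l(Z)\}\Big],$$
where $\mathbb E_n$ is the average over that half. Exchange the halves and average the two results to obtain $\hat\theta$.

**Proposition 6 (Asymptotic distribution).** *Suppose Assumptions 1–5 hold and $\mathbb E[(\Delta Y)^2]<\infty$. On a neighborhood of the support of $w$, suppose that $\mu$ is $C^4$, each $q_l$ is bounded away from zero, and*
$$\|\hat\mu-\mu\|_{C^2}+\|\hat q-q\|_\infty=o_p(n^{-1/4}),\qquad\|\hat\mu-\mu\|_{C^4}=o_p(1).$$
*Then $\sqrt n(\hat\theta-\bar\theta)\to\mathcal N(0,\mathbb E[\chi^2])$ in distribution, where*
$$\chi=\sum_l\frac{O_l\,\rho_l[\mu](Z)}{q_l(Z)}\{U_l-\mu_l(Z)\}.$$

The proof appears in Appendix A (Proof A.6). The weights involve $1/\kappa$, so $\kappa$ plays the role of a first stage.

## 6 Application to standard choice models

Under the multinomial logit, $f_{sr}=p_sp_r$, so $\sigma_{sr}\equiv1$. No two classes are linked, and the left side of (5) vanishes. For any number of subgroups, a causal effect with no selection is then observationally equivalent to selection with no causal effect.

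Under a nested logit with classes $\{1,2\}$ and $\{3,4\}$, the answer depends on the nests. If they coincide with the classes, $\kappa=0$. If they are $\{1,3\}$ and $\{2,4\}$, with dissimilarity parameter $\varrho\in(0,1)$, then
$$\kappa=\frac{1-\varrho}{\varrho}\Big(\frac1{p_1+p_3}+\frac1{p_2+p_4}\Big)>0.$$
This second case arises when covered and exempt jobs each come in urban and rural versions and workers have tastes for location.

For Gaussian tastes there are no exceptions.

**Proposition 7 (Probit choice).** *Suppose $\varepsilon$ is Gaussian on $\mathcal U$, with any mean and any nonsingular covariance matrix.*

*(i) Any two disjoint sets with at least two elements each are linked. Hence, under Assumptions 1–5, all marginal CDATTs between classes of size at least two are identified.*

*(ii) If $K\ge3$, then under Assumptions 1–6 every $CDATT_{s-r}$ is identified.*

The proof appears in Appendix A (Proof A.7). The result includes independent, identically distributed Gaussian tastes. Normality describes the true structure only and is not imposed on competing structures.

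## 7 Conclusion

Triple differences can separate the causal effect of subgroup status from selection on unobserved treatment effects. In the model studied here, whether they do is decided by the pattern of substitution among subgroups. Two subgroups are never enough, and neither is logit choice. Richer substitution gives point identification without an unaffected subgroup or a valid instrument.

These assumptions and Caron's are not nested. Mine require subgroup status to be a choice that responds to continuous covariates, so they do not cover fixed traits. The polynomial in Proposition 5 is not explicit, and I do not settle the case of unknown indices with four subgroups. Finite-sample performance also remains to be studied.

## Appendix A. Proofs

### A.1 Preliminaries

Fix $s$, and use the coordinates $y_j=e_j-e_s$ and $x_j=u_s-u_j$ for $j\ne s$. Changing the base $s$ is a linear map of determinant $\pm1$, so Lebesgue measure on $\mathcal U$ is unambiguous. We have $I_s[\nu](u)=\int_{y\le x}\nu(y)\,dy$. Differentiation gives
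$$-\partial_rI_s[\nu]=I_{sr}[\nu],\qquad\prod_{j\ne s}(-\partial_j)\,I_s[\nu](u)=\nu(-u).\tag{A.1}$$
Here $I_{sr}$ integrates over the face $y_r=x_r$ of the orthant, with respect to $\prod_{j\ne s,r}dy_j$. On this face, the coordinates based at $s$ and at $r$ differ by a translation, so $I_{sr}=I_{rs}$. By (A.1), the map $\nu\mapsto I_{sr}[\nu]$ is injective.

The function $V$ of Section 4.4 satisfies
$$\partial_sV=p_s>0,\qquad V(u+c\mathbf 1)=V(u)+c,\qquad |V(u)-\max_qu_q|\le c_0,$$
where $c_0=\mathbb E\max_q|\varepsilon_q|$.

Let $\mathcal B$ be the smooth functions on $\mathcal U$ that are bounded with all their derivatives. Let $\mathcal B_j\subset\mathcal B$ contain those that, with all their derivatives, are $O\{(1+\max_qu_q-u_j)^{-M}\}$ for every $M$. Each $\mathcal B_j$ is closed under differentiation and under multiplication by members of $\mathcal B$. The intersection of the $\mathcal B_j$ is the Schwartz class. Also $p_j\in\mathcal B_j$, because its derivatives are integrals of derivatives of $f$ over the orthant above.

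Call $\beta\in\mathcal B$ *admissible* if $\partial_j\beta\in\mathcal B_j$ for every $j$.

**Lemma A.1.** *If $\beta$ is admissible, there are Schwartz functions $\nu_s$ with*
$$I_s[\nu_s]=p_s\beta,\qquad I_{sr}[\nu_s-\nu_r]=p_sp_rL_{sr}\beta.\tag{A.2}$$
*Under Assumptions 1–5 and for any real $c$, subtract $c\,\nu_s(\varepsilon)/f(\varepsilon)$ from each $Y_t(\infty,s)$ in cohort $g$. This changes no observed variable and leaves $h$ unchanged. It replaces $a$, $m_s$ and $\theta_{sr}$ by*
$$a-c\beta,\qquad m_s+c\,\nu_s/f,\qquad\theta_{sr}+c\,L_{sr}\beta/\sigma_{sr}.$$

*Proof.* Put $\nu_s(-u)=\prod_{j\ne s}(-\partial_j)(p_s\beta)(u)$. We have $p_s\beta\in\mathcal B_s$. For $j\ne s$,
$$\partial_j(p_s\beta)=\beta\,\partial_sp_j+p_s\,\partial_j\beta\in\mathcal B_j.$$
Hence $\nu_s$ is Schwartz. Since $p_s\beta\to0$ uniformly as $\min_jx_j\to-\infty$, integration over expanding boxes gives $I_s[\nu_s]=p_s\beta$. By (A.1),
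$$I_{sr}[\nu_s-\nu_r]=\partial_s(p_r\beta)-\partial_r(p_s\beta)=p_sp_rL_{sr}\beta.$$

The outcomes $Y_t(\infty,s)$ are unobserved in cohort $g$. The subtracted term has conditional mean $cI_s[\nu_s]/p_s=c\beta$ given $S=s$ and $Z$, which does not depend on $s$. The remaining claims follow from the definitions. ∎

**Lemma A.2.** *Let $r,r'\notin A$, and suppose $\kappa_{ss',rr'}\equiv0$ on $\mathbb R^K$ for all $s,s'\in A$. If $u$ and $u'$ differ only in coordinates in $A$ and $V(u)=V(u')$, then $p_r/p_{r'}$ is the same at $u$ and $u'$.*

*Proof.* Join the two points by $u(v)=(1-v)u+vu'+c(v)\mathbf 1_A$, with $c(v)$ chosen to keep $V$ constant. Strict monotonicity of $V$ gives a unique $c(v)$, which is smooth by the implicit function theorem. Along this path $\sum_{s\in A}p_s\dot u_s=0$, and
$$\frac d{dv}\log\frac{p_r}{p_{r'}}=-\sum_{s\in A}(\sigma_{sr}-\sigma_{sr'})\,p_s\dot u_s.$$
The factor in parentheses does not depend on $s$, so the derivative is zero. ∎

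**Lemma A.3.** *Let $A$ be a nonempty proper subset of $\mathcal S$, and let $z\in\mathbb R^K$. There is an admissible $\beta$ such that:*

*(a) $L_{ss'}\beta\equiv0$ for $s,s'\in A$;*

*(b) for $s\in A$ and $r\notin A$, $L_{sr}\beta\ge0$ everywhere and $L_{sr}\beta(z)>0$;*

*(c) $L_{rr'}\beta\equiv0$ for every pair $r,r'$ that satisfies the hypothesis of Lemma A.2.*

*Proof.* Let $u^*$ be obtained from $u$ by setting all coordinates in $A$ to the unique common value $\lambda(u)$ for which $V(u^*)=V(u)$. Put $\bar p(u)=\sum_{s\in A}p_s(u^*)$. The function $\lambda$ is smooth, with
$$\partial_s\lambda=\frac{p_s(u)}{\bar p(u)}\quad(s\in A),\qquad\partial_r\lambda=\frac{p_r(u)-p_r(u^*)}{\bar p(u)}\quad(r\notin A).\tag{A.3}$$

The function $\psi=\lambda-V$ is invariant under $u\mapsto u+c\mathbf 1$. Every $L_{sr}$ annihilates $V$. Hence $L_{ss'}\psi=0$ within $A$, and
$$L_{sr}\psi=\frac{p_r(u^*)}{p_r(u)\,\bar p(u)}>0\qquad(s\in A,\ r\notin A).$$
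For a pair as in (c), Lemma A.2 shows that this expression is the same for $r$ and $r'$. Thus $L_{rr'}\psi=0$.

Take $\beta=\phi(\psi)$, where $\phi$ is smooth, $\phi'\ge0$ has compact support in some interval $(-R,R)$, and $\phi'(\psi(z))>0$. Properties (a)–(c) follow.

It remains to check admissibility. The derivatives of $\beta$ vanish outside $\{|\psi|<R\}$. On that set, $u^*_s\ge\max_qu_q^*-R-c_0$ for $s\in A$. Since $f>0$, it follows that $\bar p$ is bounded away from zero there. Induction using (A.3) then bounds all derivatives of $\lambda$ and $u^*$ of positive order on that set.

Finally, $|\max_qu^*_q-\max_qu_q|\le2c_0$, and $u_r^*=u_r$ for $r\notin A$. Thus $p_r(u^*)$ obeys the same decay bounds as $p_r(u)$ on that set. By (A.3), $\partial_j\beta=\phi'(\psi)(\partial_j\lambda-p_j)\in\mathcal B_j$ for every $j$. ∎

### A.2 Identification

**Proof A.1** (Proposition 1). Assumptions 1 and 2 give
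$$D_s(z)=a(z)+\mathbb E[\tau(s)\mid G=g,S=s,Z=z].$$
By Assumptions 3 and 4, the expectation equals $h+I_s[m_sf]/p_s$. This proves (1). By (A.1) and the symmetry $\partial_sp_r=\partial_rp_s$,
$$\partial_sT_r-\partial_rT_s=I_{sr}[(m_s-m_r)f]+p_r\partial_sb-p_s\partial_rb.$$
Division by $p_sp_r$ gives (2). ∎

**Proof A.2** (Proposition 2).

*(i)* Write $L_s=p_s^{-1}\partial_s$. For $s\ne r$ we have $L_s(1/p_r)=\sigma_{sr}/p_r$, and so
$$L_sL_r-L_rL_s=-\sigma_{sr}L_{sr}.$$
For any four distinct subgroups, labeled $1,\dots,4$, it follows that
$$L_{34}L_{12}-L_{12}L_{34}=\sigma_{13}L_{13}-\sigma_{14}L_{14}-\sigma_{23}L_{23}+\sigma_{24}L_{24}.$$
Substitute $L_{14}=L_{13}+L_{34}$, $L_{23}=L_{13}-L_{12}$ and $L_{24}=L_{13}-L_{12}+L_{34}$. This yields
$$\kappa_{12,34}L_{13}=L_{34}L_{12}-L_{12}L_{34}-(\sigma_{23}-\sigma_{24})L_{12}+(\sigma_{14}-\sigma_{24})L_{34}.\tag{A.4}$$

I claim that, at every stage of the merging, $L_{sr}b$ is identified on $\mathcal Z$ whenever $s$ and $r$ share a block. Initially this holds because $L_{sr}b=\Gamma_{sr}$ within a class.

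Suppose blocks containing $1,2$ and $3,4$ are merged because $\kappa_{12,34}\not\equiv0$. By analyticity, $\kappa_{12,34}$ is nonzero on a dense open set. Applying (A.4) to $b$ identifies $L_{13}b$ on that set, and continuity identifies it on all of $\mathcal Z$. For $s$ in the first block and $r$ in the second, $L_{sr}=L_{s1}+L_{13}+L_{3r}$, with the convention $L_{ss}=0$. This proves the claim.

Equation (2) now identifies $\theta_{sr}$. Substituting (A.4) into (2) gives (3).

*(ii)* Let $A$ be the block of $\overline{\mathcal P}$ that contains $s$. It is linked to no other block. By analyticity, the corresponding functions $\kappa$ vanish on all of $\mathbb R^K$. Take $\beta$ from Lemma A.3. Then $L_{qq'}\beta\equiv0$ whenever $q$ and $q'$ share a block. By (A.2) and injectivity, $\nu_q=\nu_{q'}$ for all such pairs.

The perturbations in Lemma A.1 therefore respect the exposure classes and satisfy Assumptions 1–5. They generate the same data, with the same $h$. Since $L_{sr}\beta(z)>0$, they give $\theta_{sr}(z)$ every real value as $c$ varies. ∎

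**Remark.** Suppose $h$ could differ between classes. Let $s$ belong to a class $A$ and let $r\notin A$. Apply Lemma A.3 to the set $\{r\}$, which gives $\beta=\phi(u_r-V)$ and a common $\nu_q$ for $q\in A$. Subtract $c\{\nu_q(\varepsilon)/f(\varepsilon)-\beta(Z)\}$ from $Y_t(\infty,q)$ in cohort $g$, for $q\in A$ only. The data and $a$ are unchanged. The mean of $\tau(s)-\tau(r)$ among marginal units changes by $-c\,p_s\partial_r\beta/f_{sr}$, which is nonzero at $z$ for $c\ne0$. So no marginal comparison across classes would be identified.

**Proof A.3** (Proposition 3). For Schwartz $\nu$, put
$$F(v)=\sum_{s\in A}I_s[\nu](z-v\mathbf 1_A)=\sum_{s\in A}I_s[\nu](z+v\mathbf 1_B).$$
Then $F(v)\to0$ as $v\to\infty$. By (A.1),
$$F(0)=\int_0^\infty\sum_{s\in A,\,r\in B}I_{sr}[\nu](z-v\mathbf 1_A)\,dv.$$
Take $\nu=(m_A-m_B)f$ and average over $Z$ to obtain (4). The positive claim now follows from Proposition 2(i).

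If the classes are not linked, use the perturbation in Proof A.2(ii). It adds to the numerator of (4) the quantity
$$c\,\mathbb E\Big[\int_0^\infty\sum_{s\in A,\,r\in B}(p_sp_rL_{sr}\beta)(Z-v\mathbf 1_A)\,dv\ \Big|\ G=g\Big].$$
The expectation is finite, by the formula for $F(0)$ with $\nu=\nu_A-\nu_B$. It is positive by Lemma A.3(b) and continuity. Every real value is therefore attained. ∎

**Proof A.4** (Proposition 4). Under Assumption 6, $\theta_{sr}=\vartheta_s-\vartheta_r$. Summing (2) around a triangle gives (5), because $L_{sr}+L_{rq}+L_{qs}=0$.

Conversely, let $\vartheta$ be the true vector and suppose $\vartheta+\delta$ also solves (5). Put $\gamma_{sr}=\sigma_{sr}(\delta_s-\delta_r)$ and $\gamma_{ss}=0$. Then $\gamma_{sq}-\gamma_{rq}=\gamma_{sr}$ on $\mathcal Z$, and hence on $\mathbb R^K$ by analyticity.

Let $\beta=\sum_q\delta_qp_q$. It is admissible because $\partial_j\beta=\sum_q\delta_q\partial_qp_j\in\mathcal B_j$. Using $\sum_q\partial_qp_s=0$, we get $L_s\beta=\sum_qp_q\gamma_{sq}$, and so $L_{sr}\beta=\gamma_{sr}$. By (A.2) and injectivity, $\nu_s-\nu_r=(\delta_s-\delta_r)f$.

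Lemma A.1 with $c=1$ thus gives an observationally equivalent structure that satisfies Assumption 6 with the vector $\vartheta+\delta$. ∎

**Proof A.5** (Proposition 5). Label the classes so that $|B|\ge3$. For $\xi\in\mathbb R^K$, let $\xi_A$ be $\xi$ with the entries outside $A$ set to zero. The dual of $\mathcal U$ is the space $\mathcal U^*$ of vectors whose entries sum to zero.

The matrix $J=(\partial_rp_s)$ is symmetric, with negative off-diagonal entries and zero row sums. It is therefore positive definite as a map $\mathcal U\to\mathcal U^*$. Near a point $z^0$, use the share vector $x=\pi(z)$ as a coordinate. This coordinate is common to all observationally equivalent structures. Since $\partial u/\partial x=J^{-1}$ is symmetric, locally $u=\nabla\Omega(x)$ for some function $\Omega$. Equation (1), whose derivation does not use the form of $u$, becomes
$$T(x)=\big[\nabla H_A(\nabla\Omega(x))\big]_A+\big[\nabla H_B(\nabla\Omega(x))\big]_B+b(x)\,x.\tag{A.5}$$

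Expand $\Omega$ and $b$ around $x^0=\pi(z^0)$, and expand $H_A$ and $H_B$ around $u(z^0)$. Let a superscript $(j)$ denote the homogeneous term of degree $j$. Group the coefficients into levels:

- Level $0$ consists of $x^0$, $H_A^{(1)}$, $H_B^{(1)}$ and $b^{(0)}$.
- Level $j\ge1$ consists of $H_A^{(j+1)}$, $H_B^{(j+1)}$, $\Omega^{(j+1)}$ and $b^{(j)}$.

With $d_j=\binom{j+K-2}{K-2}$, level $j$ has dimension $\ell_j=3d_{j+1}+d_j$. Levels $0,\dots,k$ and $\omega_k(z^0)$ are rational functions of each other, with denominators that do not vanish when $J$ is positive definite. It therefore suffices to construct $\Pi$ in terms of the levels. Below, "generic" means outside the zero set of a nonzero polynomial.

Define $Q\zeta=(\nabla^2H_A\,\zeta)_A+(\nabla^2H_B\,\zeta)_B$ and the $K\times4$ matrix
$$\Lambda(\zeta)=\big[(J\zeta)_A,\ (J\zeta)_B,\ Q\zeta,\ x^0\big],\qquad\zeta\in\mathcal U,$$
with all coefficients evaluated at $z^0$. By (A.5), for $j\ge2$,
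$$T^{(j)}=\Lambda(\nabla)\big(H_A^{(j+1)}\circ J^{-1},\ H_B^{(j+1)}\circ J^{-1},\ \Omega^{(j+1)},\ b^{(j)}\big)^{\top}+\text{a function of levels }0,\dots,j-1.\tag{A.6}$$
Tildes will denote a second structure with the same $x^0$.

*Step 1. Generically, any observationally equivalent structure makes every $5\times5$ minor of $[\Lambda(\zeta),-\tilde\Lambda(\zeta)]$ vanish identically in $\zeta$.*

Let $\mathcal W_k$ be the set of pairs of levels $0,\dots,k$ that satisfy three conditions: $J$ and $\tilde J$ are positive definite; both members give the same $x^0$ and $T^{(0)},\dots,T^{(k)}$; and some such minor is a nonzero polynomial in $\zeta$. This set is semialgebraic.

Fix the levels below $j\ge2$ for both members of a pair. Let $\Lambda_0$ be a $5\times5$ submatrix with nonzero determinant. A nonzero homogeneous constant-coefficient operator of order $i$ maps homogeneous polynomials of degree $j+i$ onto those of degree $j$. Indeed, its adjoint under the differentiation pairing is multiplication by a nonzero polynomial, which is injective. Since
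$$\Lambda_0(\nabla)\operatorname{adj}\Lambda_0(\nabla)=\det\Lambda_0(\nabla)\,\mathrm{Id},$$
the operator $\Lambda_0(\nabla)$ maps the five corresponding level-$j$ polynomials onto all 5-tuples of degree $j$.

By (A.6), the equation $T^{(j)}=\tilde T^{(j)}$ is thus an affine system of rank at least $5d_j$ in the two copies of level $j$. Its solution set has dimension at most $2\ell_j-5d_j$.

I use three standard facts about semialgebraic sets (Bochnak, Coste and Roy 1998, Chapters 2 and 9). A projection is semialgebraic and has no larger dimension. The dimension of a set is at most that of its projection plus the largest dimension of a fiber. A set of less than full dimension lies in the zero set of a nonzero polynomial.

The second fact gives
$$\dim\mathcal W_k\le\sum_{j=0}^k\ell_j+(\ell_0+\ell_1)-\sum_{j=2}^k(4d_j-3d_{j+1}).$$
Since $d_{j+1}/d_j\to1$, the last sum tends to infinity. Fix $k$ with $\dim\mathcal W_k<\sum_{j\le k}\ell_j$. The projection of $\mathcal W_k$ on its first member then lies in the zero set of a nonzero polynomial, which proves the step.

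*Step 2. Generically, the vanishing of these minors implies $\tilde J=cJ$ for a scalar $c$.*

Choose $\zeta$ with $(J\zeta)_B$ not parallel to $x^0_B$. As $\nabla^2H_B$ varies, $(Q\zeta)_B$ ranges over all vectors supported on $B$. Since $|B|\ge3$, the vectors $(J\zeta)_B$, $(Q\zeta)_B$ and $x_B^0$ are generically independent for some $\zeta$, and hence for a dense open set of $\zeta$.

For such $\zeta$ with $(J\zeta)_A\ne0$, the matrix $\Lambda(\zeta)$ has rank four. The vector $(\tilde J\zeta)_A$ then lies in its column space. The rows in $B$ force it to be a multiple of $(J\zeta)_A$. Thus, as polynomials in $\zeta$,
$$(\tilde J\zeta)_s(J\zeta)_{s'}=(\tilde J\zeta)_{s'}(J\zeta)_s\qquad(s,s'\in A).$$
Distinct rows of $J$ are not proportional. By unique factorization, $N=\tilde J-cJ$ has zero rows in $A$ for some $c$.

If $|A|\ge3$, the same argument gives a constant $c'$ for the rows in $B$. Symmetry and $J_{sr}\ne0$ imply $c=c'$, so $N=0$.

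Now let $A=\{1,2\}$, and write $\iota_s$ for the $s$-th unit vector. By symmetry, $N\iota_s=0$ for $s\in A$. All $5\times5$ minors of $[\Lambda(\zeta),N\zeta]$ vanish. Replace $\zeta$ by $\zeta+v\iota_s$ and take the coefficient of $v^3$. This shows that all such minors of $[\Lambda(\iota_s),N\zeta]$ vanish.

The vector $N\zeta$ lies in the space $\mathcal N$ of vectors that are supported on $B$ and sum to zero. This space has dimension $K-3\ge2$. For each $s\in A$, the vectors $(J\iota_s)_A$, $(J\iota_s)_B$ and $x^0$ span a complement of $\mathcal N$. To see this, note that the first has entries of opposite signs on $A$, the second has a negative sum, and $x^0$ is positive.

Let $w_s$ be the $\mathcal N$-component of $Q\iota_s$ in this decomposition. The off-diagonal entries of $\nabla^2H_B$ are free, so $w_1$ and $w_2$ are generically independent. Then $\Lambda(\iota_s)$ has rank four, and its column space meets $\mathcal N$ in $\mathbb Rw_s$. Hence $N\zeta\in\mathbb Rw_1\cap\mathbb Rw_2=\{0\}$.

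*Step 3. Proof of (i).* Let $\Pi$ be the product of the polynomials from Steps 1 and 2 and the numerator of one $\kappa_{ss',rr'}$ with distinct $s,s'\in A$ and distinct $r,r'\in B$.

For any observationally equivalent structure, $\tilde J=c(z)J$ on a dense set. By continuity this holds everywhere, with $c=\operatorname{tr}\tilde J/\operatorname{tr}J$ smooth and positive. From $d\pi=J\,du=\tilde J\,d\tilde u$ we obtain $du=c\,d\tilde u$. Equality of mixed partial derivatives gives $dc\wedge d\tilde u_i=0$ for each of the $K-1$ independent coordinates $\tilde u_i$. Thus $dc=0$, and $c$ is constant on the connected set $\mathcal Z$.

Rescaling and translating the second structure's tastes now makes $\tilde u=u$, without changing its marginal effects. Proof A.2(i) applies locally with $u$ as the coordinate, and it identifies every $\theta_{sr}$.

*Step 4. Proof of (ii).* Let $H$ be smooth and compactly supported on $\mathcal U$. The function $\nu(-u)=\prod_{j\ne s}(-\partial_j)\,\partial_sH(u)$ does not depend on $s$, integrates to zero, and satisfies $I_s[\nu]=\partial_sH$.

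Consider the continuous linear map that sends a Schwartz $\nu$ to its integral and to the derivatives of orders $1,\dots,k+1$ at $u(z^0)$ of
$$u\mapsto\int\Big\{\max_q(u_q+e_q)-u_r\Big\}\nu(e)\,de.$$
By the previous paragraph, this map is onto. Gaussian densities span a dense subspace of the Schwartz class, so finitely many of them have spanning images.

Mix $f$ with these Gaussian densities, using small positive weights. Add linear combinations of them to $m_Af$ and $m_Bf$. Add to $a$ a linear combination of bounded analytic functions whose Taylor polynomials of degree $k$ at $z^0$ span all such polynomials. These changes preserve the assumptions and analyticity.

The vector $\omega_k(z^0)$ is an affine function of the weights with surjective linear part. Hence $\Pi(\omega_k(z^0))\ne0$ for almost all weights. The map $z\mapsto\Pi(\omega_k(z))$ is analytic on the connected set $\mathcal Z$, so it is then nonzero on a dense subset. ∎

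### A.3 Asymptotic properties

**Proof A.6** (Proposition 6). With probability tending to one, the denominators in $\Phi$ are bounded away from zero on the support of $w$, along the segment from $\mu$ to $\hat\mu$. Taylor expansion and integration by parts give
$$\Psi(\mu)-\Psi(\hat\mu)=\sum_l\int\rho_l[\hat\mu](\mu_l-\hat\mu_l)+O_p(\|\hat\mu-\mu\|_{C^2}^2).$$
Conditional on the first half of the sample, the correction term has mean
$$\sum_l\int\rho_l[\hat\mu](\mu_l-\hat\mu_l)\,\frac{q_l}{\hat q_l}.$$
The $C^4$ condition implies that $\rho_l[\hat\mu]\to\rho_l[\mu]$ uniformly in probability. The conditional bias is therefore
$$O_p\big(\|\hat\mu-\mu\|_{C^2}^2+\|\hat\mu-\mu\|_\infty\|\hat q-q\|_\infty\big)=o_p(n^{-1/2}).$$

The summand of the correction converges to $\chi$ in conditional mean square. By Chebyshev's inequality, its centered average differs from the average of $\chi$ by $o_p(n^{-1/2})$. Averaging the two halves gives
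$$\hat\theta-\bar\theta=\frac1n\sum_{i=1}^n\chi_i+o_p(n^{-1/2}).$$
The central limit theorem completes the proof. ∎

### A.4 Probit choice

**Proof A.7** (Proposition 7). An identity among the $\sigma_{sr}$ on $\mathcal Z$ extends to $\mathbb R^K$ by analyticity. Absorb the mean of $\varepsilon$ into $u$, and send the utilities of all uninvolved subgroups to $-\infty$. By monotone convergence, $p_s$ and $f_{sr}$ tend to their values in the smaller probit model. It therefore suffices to treat mean-zero tastes, with $K=4$ in (i) and $K=3$ in (ii).

*(i)* Suppose $\kappa_{12,34}\equiv0$. For $v>0$, compare $u=(0,-v,0,0)$ with $u'=(0,-v,c_v,-v)$, where $c_v\in[0,2c_0]$ makes $V(u')=V(u)$. Lemma A.2 with $A=\{3,4\}$ shows that $p_2/p_1$ is the same at both points. At both points, $p_1$ is bounded away from zero uniformly in $v$. Hence $\log p_2(u)-\log p_2(u')=O(1)$.

Let $\eta=(\varepsilon_2-\varepsilon_j)_{j=1,3,4}$ have covariance matrix $\Sigma$. Then
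$$p_2(u)=\Pr\{\eta\ge v(1,1,1)\},\qquad p_2(u')=\Pr\{\eta\ge v(1,1,0)+(0,c_v,0)\}.$$
The Gaussian large deviation formula states that, as $v\to\infty$,
$$-2v^{-2}\log\Pr\{\eta\ge vc+O(1)\}\to\min_{x\ge c}x^\top\Sigma^{-1}x.$$
The minima for $c=(1,1,1)$ and $c=(1,1,0)$ therefore agree. By strict convexity, so do the minimizers.

At the common minimizer $x$, the last constraint of the relaxed problem is slack, so $(\Sigma^{-1}x)_4=0$. Exchanging subgroups $3$ and $4$ gives $(\Sigma^{-1}x)_3=0$. Since $x\ne0$, the first constraint binds, and $x_j=\Sigma_{1j}/\Sigma_{11}$. The constraint $x_3\ge1$ now reads
$$\operatorname{Cov}(\varepsilon_2-\varepsilon_1,\varepsilon_2-\varepsilon_3)\ge\operatorname{Var}(\varepsilon_2-\varepsilon_1).$$
Exchanging subgroups $1$ and $2$ gives
$$\operatorname{Cov}(\varepsilon_1-\varepsilon_2,\varepsilon_1-\varepsilon_3)\ge\operatorname{Var}(\varepsilon_2-\varepsilon_1).$$
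The two left sides sum to $\operatorname{Var}(\varepsilon_2-\varepsilon_1)>0$, which is a contradiction.

*(ii)* By Proposition 4, it suffices to show that
$$(\delta_2-\delta_3)\sigma_{23}+(\delta_3-\delta_1)\sigma_{13}+(\delta_1-\delta_2)\sigma_{12}\equiv0\tag{A.7}$$
forces $\delta_1=\delta_2=\delta_3$.

For $j=2,3$, let $\xi_j=\varepsilon_j-\varepsilon_1$ have standard deviation $\varsigma_j$. Suppose the correlation $\rho$ of $\xi_2$ and $\xi_3$ is positive. Set $u=(0,-v\varsigma_2,-v\varsigma_3)$ and let $v\to\infty$. Write $\varphi$ and $\bar F$ for the standard normal density and upper tail.

The probability that both $\xi_j$ exceed $v\varsigma_j$ is at most $\bar F\big(v\sqrt{2/(1+\rho)}\big)=o(\bar F(v))$. Hence $p_2\sim p_3\sim\bar F(v)$ and $p_1\to1$. Since $f_{1j}\le\varphi(v)/\varsigma_j$, both $\sigma_{12}$ and $\sigma_{13}$ are $O(v)$.

On the other hand, with $f$ the density of $(\xi_2,\xi_3)$,
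$$f_{23}=\int_0^\infty f(v\varsigma_2+y,\,v\varsigma_3+y)\,dy\ge\exp\Big\{-\frac{v^2}{1+\rho}-O(v)\Big\}.$$
Thus $\sigma_{23}\ge\exp\{\rho v^2/(1+\rho)-O(v)\}$, and (A.7) forces $\delta_2=\delta_3$.

The condition $\rho>0$ says that the triangle with vertices $\varepsilon_1,\varepsilon_2,\varepsilon_3$ in $L^2$ has an acute angle at $\varepsilon_1$. Every nondegenerate triangle has at least two acute angles. Applying the argument at both of them gives $\delta_1=\delta_2=\delta_3$. ∎
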